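# On the Largest Rényi Divergence Between Sums of Independent Random Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two sums of $n$ independent random variables are compared, where the laws of the $i$-th summands differ by a relative error of at most $\varepsilon_i$. Using a reverse Pinsker inequality, Sason showed for Bernoulli summands that the Rényi divergence of order at most 2 stays bounded if $\sum\varepsilon_i^2<\infty$. We determine how far this bound can be improved. For Bernoulli summands, the best bounds of orders 2 and $\infty$ are found exactly. For any fixed finite alphabet in $\mathbb Z^d$ with at least two points, any finite positive order, and non-increasing $\varepsilon_i<1$, the worst-case divergence is bounded in $n$ if and only if $\varepsilon_n=O(n^{-1/2})$. For multinomial summands and for summands in $\{0,\dots,m\}^d$, with $\varepsilon_i\le\frac12$, it is determined up to universal constant factors at every finite positive order. When $\varepsilon_i=1/(2\sqrt i)$, the earlier method gives a bound of order $\log n$. The worst-case relative entropy instead saturates, at order $d$ for $d+1$ categories, at order $\log(2m)$ on $\{0,\dots,m\}$, and at order $d\log(2d)$ on $\{0,1\}^d$.

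## I. Introduction

Let $P\ll Q$ be probability measures on a finite set. Their Rényi divergence of order $\alpha\in(0,1)\cup(1,\infty)$ is

$$D_\alpha(P\|Q)=\frac1{\alpha-1}\log\sum_a P(a)^\alpha Q(a)^{1-\alpha},$$

with natural logarithms. Its limits at $\alpha=1$ and $\alpha=\infty$ are the relative entropy $D(P\|Q)$ and $\log\max_a P(a)/Q(a)$. It is non-decreasing in $\alpha$, additive on products and lower semicontinuous, and it obeys the data processing inequality [4].

A reverse Pinsker inequality bounds a divergence from above in terms of $|P-Q|=\sum_a|P(a)-Q(a)|$. Sason [1, Theorem 4] proved

$$D_2(P\|Q)\le\log\Big(1+\frac{|P-Q|^2}{2Q_{\min}}\Big),\qquad D_\infty(P\|Q)\le\log\Big(1+\frac{|P-Q|}{2Q_{\min}}\Big),$$

where $Q_{\min}$ is the smallest mass of $Q$. He applied these inequalities to sums of independent random variables in [1, Section IV-B]. That application is our subject.

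Let $\mathcal A\subset\mathbb Z^d$ be finite, with $|\mathcal A|\ge2$. Let $U_n=\sum_{i=1}^nX_i$ and $V_n=\sum_{i=1}^nY_i$ be sums of independent $\mathcal A$-valued variables $X_i\sim P_i$ and $Y_i\sim Q_i$, where

$$|P_i(a)-Q_i(a)|\le\varepsilon_i\,Q_i(a),\qquad a\in\mathcal A. \tag{1}$$

Condition (1) holds with $\varepsilon_i=|P_i-Q_i|/(2Q_{i,\min})$, and on a binary alphabet this is the smallest admissible value. Throughout, the entries of $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)$ are arranged in non-increasing order. The best possible bound is

$$\Psi_\alpha(\mathcal A,\varepsilon)\triangleq\sup D_\alpha(P_{U_n}\|P_{V_n}),$$

with the supremum over all laws satisfying (1). It is non-decreasing in each $\varepsilon_i$. For Bernoulli summands with $Q_i(1)\le\frac12$, the bounds of [1] are

$$D_\alpha(P_{U_n}\|P_{V_n})\le\begin{cases}\sum_i\log(1+\varepsilon_i^2),&\alpha\le2,\\ \sum_i\log(1+2\varepsilon_i),&\alpha>2.\end{cases} \tag{2}$$

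They are obtained by passing from the sums to the product measures. The first one holds in the same way on every alphabet.

The one-letter inequalities were later made optimal under bounds on the likelihood ratio [2], [3]. Such refinements cannot improve the first line of (2), which is attained by a pair of product measures. This is the square-summability condition of Kakutani's theorem [5]. Any gain must come from the information that is lost by summation.

Two quantities measure what remains. The first is

$$\rho(\varepsilon)\triangleq\max_{1\le k\le n}\frac{\varepsilon_1+\dots+\varepsilon_k}{\sqrt k}.$$

It is a weak-$\ell^2$ norm, since $\max_k\sqrt k\,\varepsilon_k\le\rho\le2\max_k\sqrt k\,\varepsilon_k$. For the second, call an interval $(\tau/B,\tau]$ with $\tau>0$ a *window of ratio $B$*, and put

$$E_{r,B}(\varepsilon)\triangleq\max_W\sum_{i:\,\varepsilon_i\in W}\varepsilon_i^2,$$

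where $W$ ranges over unions of $r$ windows of ratio $B$. The main result, Theorem 3, shows that when $\varepsilon_1\le\min\{\frac12,\frac1\alpha\}$,

$$\Psi_\alpha\asymp\alpha E_{d,2}\ \text{ for multinomial sums with $d+1$ categories},\qquad \Psi_\alpha\asymp\alpha E_{d,2md}\ \text{ on }\{0,\dots,m\}^d.$$

Here $\asymp$ denotes equality up to universal constant factors. Thus a sum retains only the part of $\sum\varepsilon_i^2$ that falls in $d$ windows, whose positions are arbitrary and whose width is set by the alphabet.

The closest earlier result that we know is due to Kontorovich [6, Theorem 1.1]. It bounds the total variation distance between two Bernoulli sums by a constant times $\sum_i|P_i(1)-Q_i(1)|/\sqrt{1+\operatorname{Var}V_n}$. Under (1) this gives a bound of order $\rho$ on that distance, but no bound on a Rényi divergence. Sharp $\chi^2$ and Rényi estimates are known when the reference law is a binomial or Poisson law with matching mean [7], [8]. Shvets [9] obtains Gaussian asymptotics for neighboring histograms generated by a fixed channel with full support. Here both sums are arbitrary, and no lower bound on the variances or the masses is assumed.

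Section II solves the Bernoulli case at orders 2 and $\infty$. Section III gives bounds for every finite alphabet and the criterion for boundedness. Section IV evaluates these bounds for multinomial sums and for sums of bounded integer vectors. The main estimate behind the upper bounds is proved in the appendix.

## II. The Best Bounds for Bernoulli Sums

### A. Main Result and Proof

Write $e_j$ for the $j$-th elementary symmetric polynomial.

**Theorem 1.** *For $\varepsilon\in[0,1]^n$,*

$$\Psi_2(\{0,1\},\varepsilon)=\max_{1\le k\le n}\log\sum_{j=0}^k\frac{e_j(\varepsilon_1,\dots,\varepsilon_k)^2}{\binom kj},\qquad \Psi_\infty(\{0,1\},\varepsilon)=\sum_{i=1}^n\log(1+\varepsilon_i).$$

*In particular, $\log(1+\rho^2)\le\Psi_2(\{0,1\},\varepsilon)\le\rho^2$.*

The following decomposition is used throughout. It is a variant of the Bernoulli-part decomposition [10] and of the reduction to randomized response in differential privacy [11].

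**Lemma 1.** *Let $Q$ be a probability measure on $\mathcal A$, and let $\Delta:\mathcal A\to\mathbb R$ satisfy $\sum_a\Delta(a)=0$ and $|\Delta|\le\eta Q$. There is a probability measure $\pi$ on $\mathcal A^2$ such that*

$$Q=\sum_{a,b}\pi(a,b)\,\frac{\delta_a+\delta_b}2,\qquad \Delta=\eta\sum_{a,b}\pi(a,b)\,\frac{\delta_a-\delta_b}2 .$$

*Proof.* If $\Delta=0$, take $\pi(a,a)=Q(a)$. Otherwise let $t=\sum\Delta^+=\sum\Delta^-$. Take $\pi(a,b)=2\Delta^+(a)\Delta^-(b)/(\eta t)$ for $a\ne b$, and $\pi(a,a)=Q(a)-|\Delta(a)|/\eta$. ∎

*Proof of Theorem 1.* Apply Lemma 1 with $\Delta=P_i-Q_i$ and $\eta=\varepsilon_i$. The function $\sum P^2/Q$ is jointly convex. It therefore suffices to consider laws for which, at each $i$, either $P_i=Q_i$ is a point mass, or $Q_i(1)=\frac12$ and $P_i(1)=\frac12(1+\eta_i)$ with $\eta_i=\pm\varepsilon_i$. Point masses only shift both sums.

Suppose that $k$ indices are of the second kind, and put $\sigma_i=2Y_i-1$ for them. The likelihood ratio of the product measures is $\prod(1+\eta_i\sigma_i)$. By symmetry, its conditional expectation given $\sum\sigma_i$ is

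$$\sum_{j=0}^k e_j(\eta)\,e_j(\sigma)\Big/\binom kj .$$

This is the Krawtchouk expansion of [12], [7]. The variables $e_j(\sigma)$ are orthogonal with second moments $\binom kj$, so

$$\exp D_2(P_{U_n}\|P_{V_n})=\sum_{j=0}^k e_j(\eta)^2\Big/\binom kj .$$

For a given $k$, this is largest at $\eta=(\varepsilon_1,\dots,\varepsilon_k)$, which proves the first formula.

Let $\bar\varepsilon$ be the mean of $\varepsilon_1,\dots,\varepsilon_k$. Maclaurin's inequality $e_j\le\binom kj\bar\varepsilon^{\,j}$ bounds the sum by $(1+\bar\varepsilon^2)^k\le\exp(\rho^2)$. The terms $j=0,1$ give the lower bound.

Finally, $D_\infty(P_i\|Q_i)\le\log(1+\varepsilon_i)$. The sum of these bounds is attained at the event $\{U_n=n\}$ when $Q_i(1)=\frac12$ and $P_i(1)=\frac12(1+\varepsilon_i)$. ∎

### B. Discussion

**Remark 1.** The extremal laws can be taken with $Q_i(1)\in\{0,\frac12\}$. Mixing $P_i$ and $Q_i$ with a small common multiple of the uniform law preserves (1). By lower semicontinuity, $\Psi_\alpha$ is therefore unchanged if strictly positive laws are required, on any alphabet. Hence Theorem 1 gives the best replacements for both lines of (2), under the assumptions of [1].

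**Remark 2.** The first line of (2) is exact when all $\varepsilon_i$ are equal. For $\varepsilon_i=i^{-1/2}$ it equals $\log(n+1)$, whereas $\Psi_2\le4$ for every $n$.

## III. Bounds for a General Finite Alphabet

### A. Main Result and Proof

Let $\mathcal D=\mathcal A-\mathcal A$, and define

$$\Gamma(\mathcal A,\varepsilon)\triangleq\sup_{\phi\in\mathbb R^d}\ \sum_{i=1}^n\max_{x\in\mathcal D}\big(2\varepsilon_i\langle\phi,x\rangle-\langle\phi,x\rangle^2\big). \tag{3}$$

Since $0\in\mathcal D$, only values $\langle\phi,x\rangle\ge0$ matter.

A *circuit* is a nonzero vector $z\in\mathbb Z^{\mathcal D}$ with coprime entries that satisfies $\sum_v z_vv=0$ and has minimal support among such relations. Let $M=M(\mathcal A)\ge3$ be the maximum of $|\mathcal D|$ and the $\ell^1$ norms of all circuits.

The quantities $\rho^2$, $\Gamma$ and $E_{r,B}$ are homogeneous of degree 2 in $\varepsilon$. For integers $k\ge1$,

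$$\rho^2\le\Gamma\le M\rho^2,\qquad E_{r,B^k}\le E_{kr,B}\le kE_{r,B},\qquad E_{1,2}\le2\rho^2. \tag{4}$$

For $\Gamma\ge\rho^2$, use one nonzero $x$ for the first $k$ indices and $x=0$ for the rest. For $\Gamma\le M\rho^2$, group the indices by their choice of $x$; each group contributes at most $\rho^2$. The middle inequalities follow by splitting windows. For the last one, note that $k$ entries in a window of ratio 2, with sum $a$, are each at most $2a/k$.

**Theorem 2.** *Let $\alpha\in(0,\infty)$, $\bar\alpha=\max\{1,\alpha\}$ and $\varepsilon_1<1$. Then*

$$\frac{\alpha\,\Gamma}{2\cosh^4(\bar\alpha\operatorname{artanh}\varepsilon_1)}\le\Psi_\alpha(\mathcal A,\varepsilon)\le\frac{\alpha\,\big(\Gamma+E_{1,M^{10}}+5\rho^2\big)}{2(1-\varepsilon_1)^2}. \tag{5}$$

*Moreover, for fixed $\mathcal A$, the ratio $\Psi_\alpha/(\frac\alpha2\Gamma)$ tends to 1 along any sequence of pairs $(\alpha,\varepsilon)$ with $\bar\alpha\varepsilon_1\to0$ and $\varepsilon_1/\rho\to0$.*

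The upper bound rests on the following estimate, which is proved in the appendix.

**Proposition 1.** *Let $\varepsilon_1\ge\dots\ge\varepsilon_n\ge0$ and $x_1,\dots,x_n\in\mathcal D$. Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs, and put*

$$h=\mathbb E\Big[\sum_i\varepsilon_i\sigma_i\ \Big|\ \sum_i\sigma_ix_i\Big].$$

*For $\lambda\in\mathbb R$, $\delta\in(0,1]$ and $K=M^{20}\delta^{-2}(1+\lambda^2\rho^2)$,*

$$\log\mathbb E\,e^{\lambda h}\le\frac{\lambda^2}2\big(\Gamma+\delta\rho^2\big)+\sum_{i\le\min\{K,n\}}\log\cosh(\lambda\varepsilon_i). \tag{6}$$

The next lemma converts such an estimate into a bound on the Rényi divergence. Its proof adapts the argument that derives Harnack inequalities from entropy-gradient bounds [13].

**Lemma 2.** *Let $(\nu_t)_{t\in[0,1]}$ be a smooth family of strictly positive probability measures on a finite set, and let $h_t=\partial_t\log\nu_t$. If $\log\mathbb E_{\nu_t}e^{\lambda h_t}\le\lambda^2V/2$ for all $t$ and all $|\lambda|\le\bar\alpha$, then $D_\alpha(\nu_1\|\nu_0)\le\alpha V/2$.*

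*Proof.* Fix a probability measure $\mu$ and put $y(t)=D(\mu\|\nu_t)$, so that $y'=-\mathbb E_\mu h_t$. The Donsker–Varadhan inequality gives $-\lambda y'\le y+\lambda^2V/2$. With $\lambda=\alpha-t$, this becomes

$$\frac{d}{dt}\,\frac{y(t)}{\alpha-t}\ge-\frac V2\qquad(t\ne\alpha). \tag{7}$$

If $\mu^*\propto\nu_1^\alpha\nu_0^{1-\alpha}$, direct substitution gives

$$\alpha y(1)+(1-\alpha)y(0)=D(\mu\|\mu^*)+(1-\alpha)D_\alpha(\nu_1\|\nu_0). \tag{8}$$

For $\alpha>1$, take $\mu=\mu^*$. Then $D_\alpha=y(0)-\frac\alpha{\alpha-1}y(1)$, which is at most $\alpha V/2$ by integrating (7).

For $\alpha\le1$, take $\mu=\nu_\alpha$, so that $y(\alpha)=y'(\alpha)=0$. Integrating (7) on each side of $\alpha$ gives $y(0)\le\alpha^2V/2$ and $y(1)\le(1-\alpha)^2V/2$. This settles $\alpha=1$. For $\alpha<1$, (8) gives $D_\alpha\le y(0)+\frac\alpha{1-\alpha}y(1)\le\alpha V/2$. ∎

*Proof of Theorem 2.* We may assume $\rho>0$.

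*The upper bound.* We first simplify (6) for $\delta=1$ and $\lambda\ne0$. Put $\tau=\min\{\rho,1/|\lambda|\}$ and $B=M^{10}$, so that $K\le2B^2\rho^2/\tau^2$. Using $\log\cosh u\le\min\{|u|,u^2/2\}$, split the last sum in (6) into three parts.

- Entries above $\tau$ exist only if $\tau=1/|\lambda|$. If there are $k$ of them, then $k\tau\le\rho\sqrt k$, so their sum is at most $\rho\sqrt k\le|\lambda|\rho^2$. They contribute at most $\lambda^2\rho^2$.
- Entries in $(\tau/B,\tau]$ contribute at most $\lambda^2E_{1,B}/2$.
- The remaining entries contribute at most $K\lambda^2\tau^2/(2B^2)\le\lambda^2\rho^2$.

Thus

$$\log\mathbb E\,e^{\lambda h}\le\frac{\lambda^2}2\big(\Gamma+E_{1,M^{10}}+5\rho^2\big). \tag{9}$$

Now let $P_i,Q_i$ satisfy (1). Put $\Delta_i=P_i-Q_i$, $P_{i,t}=Q_i+t\Delta_i$ and $\varepsilon'=\varepsilon/(1-\varepsilon_1)$. Then $|\Delta_i|\le\varepsilon_i'P_{i,t}$, and the support of $P_{i,t}$ does not depend on $t\in[0,1]$. Let $\nu_t$ be the law of $Z=\sum Z_i$, with independent $Z_i\sim P_{i,t}$. Differentiation gives

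$$h_t(Z)=\mathbb E\Big[\sum_i\frac{\Delta_i(Z_i)}{P_{i,t}(Z_i)}\ \Big|\ Z\Big].$$

By Lemma 1, we may generate $Z_i$ from a random pair $(a_i,b_i)$ and an independent uniform sign $\sigma_i$, with $Z_i=a_i$ if $\sigma_i=1$ and $Z_i=b_i$ otherwise, in such a way that $\mathbb E[\varepsilon_i'\sigma_i\mid Z_i]=\Delta_i(Z_i)/P_{i,t}(Z_i)$. Doing this independently for each $i$ gives

$$h_t(Z)=\mathbb E\Big[\sum_i\varepsilon_i'\sigma_i\ \Big|\ Z\Big].$$

By Jensen's inequality, conditioning also on all the pairs can only increase the exponential moments. Given the pairs, observing $Z$ is the same as observing $\sum\sigma_i(a_i-b_i)$. Hence (6) and (9) hold for $h_t$ under $\nu_t$, with $\varepsilon'$ in place of $\varepsilon$. Lemma 2 and homogeneity give the upper bound in (5).

*The lower bound.* Fix $\phi$ and pairs $a_i,b_i\in\mathcal A$ with $t_i=\langle\phi,a_i-b_i\rangle\ge0$. Take

$$Q_i=\tfrac12(\delta_{a_i}+\delta_{b_i}),\qquad P_i=Q_i+\tfrac{\varepsilon_i}2(\delta_{a_i}-\delta_{b_i}).$$

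For any function $f$ and $\alpha\ne1$, Hölder's inequality gives (see [14])

$$D_\alpha(P\|Q)\ge\frac\alpha{\alpha-1}\log\mathbb E_Pe^{(\alpha-1)f}-\log\mathbb E_Qe^{\alpha f}.$$

At $\alpha=1$ the first term is read as $\mathbb E_Pf$. Apply this to the two sums, with $f(u)=\langle\phi,2u-\sum_i(a_i+b_i)\rangle$. The expectations factorize, and we obtain

$$D_\alpha(P_{U_n}\|P_{V_n})\ge\sum_iF_i(t_i), \tag{10}$$

where $F_i(0)=0$ and, with $\theta_i=\operatorname{artanh}\varepsilon_i\ge\varepsilon_i$,

$$F_i'(t)=\alpha\big[\tanh(\alpha t+\theta_i-t)-\tanh(\alpha t)\big]. \tag{11}$$

Let $s=\cosh^{-2}(\bar\alpha\theta_1)$. For $0\le t\le\theta_i$, both arguments in (11) lie in $[0,\bar\alpha\theta_1]$, so $F_i'(t)\ge\alpha s(\theta_i-t)$. For $t\ge\theta_i$, we have $F_i'(t)\ge\alpha(\theta_i-t)$, because $\tanh$ is 1-Lipschitz. In both cases $F_i'(t)\ge\alpha(s\varepsilon_i-t)$, and therefore

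$$F_i(t)\ge\frac\alpha2\,(2s\varepsilon_it-t^2). \tag{12}$$

Optimizing (10) gives $\Psi_\alpha\ge\frac\alpha2\Gamma(\mathcal A,s\varepsilon)=\frac\alpha2s^2\Gamma$.

*The limit.* Bound the last sum in (6), written for $\varepsilon'$, by $K\lambda^2\varepsilon_1'^2/2$. Since $\rho^2\le\Gamma$, Lemma 2 gives

$$\Psi_\alpha\le\frac{\alpha\Gamma}{2(1-\varepsilon_1)^2}\Big[1+\delta+\frac{M^{20}}{\delta^2}\Big(\frac{\varepsilon_1^2}{\rho^2}+\bar\alpha^2\varepsilon_1'^2\Big)\Big].$$

Pass to the limit along the sequence, and then let $\delta\to0$. The lower bound in (5) completes the proof. ∎

### B. The Criterion for Boundedness

**Corollary 1.** *Fix a finite $\mathcal A\subset\mathbb Z^d$ with $|\mathcal A|\ge2$, an order $\alpha\in(0,\infty)$, and an infinite sequence $1>\varepsilon_1\ge\varepsilon_2\ge\dots\ge0$. Then $\sup_nD_\alpha(P_{U_n}\|P_{V_n})$ is finite for all laws satisfying (1) if and only if $\varepsilon_n=O(n^{-1/2})$. In that case the bound is uniform over the laws.*

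*Proof.* If $\varepsilon_n=O(n^{-1/2})$, then $\rho$ is bounded in $n$. By (4), so is the upper bound in (5).

Conversely, use one pair $a\ne b$ for all $i$ in the construction leading to (10). These laws do not depend on $n$. Choosing $\phi$ so that every $t_i$ equals $s\varepsilon_n$, we get $D_\alpha(P_{U_n}\|P_{V_n})\ge\frac\alpha2s^2n\varepsilon_n^2$ from (12). ∎

**Remark 3.** For Bernoulli summands, the sufficient conditions in [1] are $\sum\varepsilon_i^2<\infty$ for $\alpha\le2$ and $\sum\varepsilon_i<\infty$ for $\alpha>2$. Corollary 1 replaces both by a single condition at all finite positive orders. By Theorem 1, summability is needed at $\alpha=\infty$.

## IV. The Exact Order for Multinomial Sums and Sums of Integer Vectors

### A. Main Result and Proof

Let $\mathcal S_d$ consist of the origin and the $d$ standard unit vectors. A sum of $\mathcal S_d$-valued variables is the histogram of independent observations from $d+1$ categories. Let $\mathcal C_{d,m}=\{0,\dots,m\}^d$. Let $\varepsilon^{(\alpha)}$ be obtained from $\varepsilon$ by replacing the entries larger than $1/\alpha$ with zeros.

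**Theorem 3.** *There are universal constants $c,C>0$ with the following property. Let $(\mathcal A,B)$ be either $(\mathcal S_d,2)$ or $(\mathcal C_{d,m},2md)$. For all $n,d,m\ge1$, all $\alpha\in(0,\infty)$ and all $\varepsilon\in[0,\frac12]^n$,*

$$c\,\Lambda\le\Psi_\alpha(\mathcal A,\varepsilon)\le C\,\Lambda,\qquad \Lambda\triangleq\sum_{i:\,\varepsilon_i>1/\alpha}\varepsilon_i+\alpha\,E_{d,B}\big(\varepsilon^{(\alpha)}\big).$$

The proof requires knowing on which scales the set

$$\mathcal T_\phi=\{\langle\phi,x\rangle:x\in\mathcal D\}\cap(0,\infty)$$

can lie. For $\{0,\pm1\}$-vectors, it is known that a geometric sequence of such values has length $O(d\log d)$ and that this order is attained; see Goemans' lemma and the discussion in [15], [16]. The counting below is of the same kind. The construction adapts the coin-weighing matrices of Lindström [17], in the Fourier form of Bshouty [18], so as to place the scales in prescribed windows.

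**Lemma 3.** *For both pairs $(\mathcal A,B)$ in Theorem 3, $\ \frac7{256}E_{d,B}\le\Gamma\le15E_{d,B}$.*

*Proof.* *The upper bound.* Suppose that $\mathcal T_\phi\subset W$, where $W$ is a union of $r$ windows of ratio $B\ge2$. A positive term in (3) comes from some $t\in(\tau/B,\tau]\subset W$ with $t<2\varepsilon_i$, and it is at most $\min\{\varepsilon_i^2,2\varepsilon_i\tau\}$.

If $\varepsilon_i\le\tau$, then $\varepsilon_i\in W\cup\frac12W$. Otherwise $\varepsilon_i\in(2^{k-1}\tau,2^k\tau]\subset2^kW$ for some $k\ge1$, and the term is at most $\min\{1,2^{2-k}\}\varepsilon_i^2$. Summing over these dilates of $W$ bounds the sum in (3) by $5E_{r,B}$. By (4), it remains to cover $\mathcal T_\phi$ by at most $3d$ windows.

For $\mathcal S_d$, let $g_1\le\dots\le g_d$ be the gaps between consecutive points among $0,\phi_1,\dots,\phi_d$, sorted by length. Put $s_k=g_1+\dots+g_k$ and $s_0=0$. Each $t\in\mathcal T_\phi$ is a sum of some of the gaps. If $t>s_{k-1}$, this sum includes a gap of index at least $k$. Hence

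$$t\in(s_{k-1},s_k]\quad\Longrightarrow\quad t\ge g_k. \tag{13}$$

Such a $t$ exceeds $(s_{k-1}+g_k)/2=s_k/2$. So the windows $(s_k/2,s_k]$ cover $\mathcal T_\phi$.

For $\mathcal C_{d,m}$, let $t_1=\max\mathcal T_\phi$, and let $t_{j+1}$ be the largest element of $\mathcal T_\phi$ not exceeding $t_j/B$. The windows $(t_j/B,t_j]$ cover $\mathcal T_\phi$. Suppose that there are at least $3d$ of them, and write $t_j=\langle\phi,x_j\rangle$.

The $B^{3d}$ vectors $\sum_{j\le3d}c_jx_j$ with $c_j\in\{0,\dots,B-1\}$ are distinct, because $(B-1)\sum_{l>j}t_l<t_j$. Each of their coordinates takes at most $3dmB$ values. Thus $B^{3d}\le(3dmB)^d$, which is false for $B=2md$.

*The lower bound.* Say that $\phi$ *serves* a set $W$ if for each $u\in W$ there is $t\in\mathcal T_\phi$ with $u/4\le t\le u$. In that case

$$\Gamma\ge\frac7{16}\sum_{i:\,\varepsilon_i\in W}\varepsilon_i^2 .$$

For $\mathcal S_d$, the choice $\phi_j=\tau_j/2$ serves $\bigcup_{j\le d}(\tau_j/2,\tau_j]$. So $\Gamma\ge\frac7{16}E_{d,2}$.

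For $\mathcal C_{d,m}$ with $m\ge d$, take $\phi_j=\tau_j/(2m)$. Its multiples by $1,\dots,m$ belong to $\mathcal T_\phi$, so $\phi$ serves $\bigcup_{j\le d}(\tau_j/(2m),\tau_j]$. Since $2md\le(2m)^2$, we get $\Gamma\ge\frac7{32}E_{d,2md}$.

Finally, let $m<d$. Choose $k\ge1$ with $2^k\le d<2^{k+1}$, and put $p=\lceil k/2\rceil$. Use only $2^k$ coordinates, indexed by $y\in\{\pm1\}^k$. For $J\subset\{1,\dots,k\}$, put

$$w_J(y)=\prod_{a\in J}y_a,\qquad \hat x(J)=2^{-k}\sum_yx(y)w_J(y).$$

List the sets of size at least $p$ as $J_1,\dots,J_r$, in order of non-increasing size. Then $r\ge2^{k-1}>d/4$.

Consider any $r$ windows of ratio $2^{p+1}$. Sliding overlapping windows downward only enlarges their union, so we may assume that they are disjoint. Their upper endpoints, in decreasing order, then satisfy $\tau_{j+1}\le\tau_j/4$. Define $\phi$ by

$$\langle\phi,x\rangle=\frac14\sum_{j=1}^r\tau_j\,\hat x(J_j).$$

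Given $j$ and $0\le l\le p$, choose $J'\subset J_j$ of size $l$, and set

$$x(y)=w_{J_j}(y)\prod_{a\in J'}\frac{1+y_a}2 .$$

This vector has entries in $\{0,\pm1\}$, so it lies in $\mathcal D$. Its coefficient $\hat x(J)$ equals $2^{-l}$ if $J_j\setminus J'\subset J\subset J_j$, and vanishes otherwise. Proper subsets of $J_j$ do not occur earlier in the list, so

$$2^{-l-2}\tau_j\le\langle\phi,x\rangle\le2^{-l-1}\tau_j .$$

This value serves $(2^{-l-1}\tau_j,2^{-l}\tau_j]$. Hence $\phi$ serves all $r$ windows, and $\Gamma\ge\frac7{16}E_{r,2^{p+1}}$. Since $d\le4r$ and $2md\le(2^{p+1})^4$, (4) gives $E_{d,2md}\le16E_{r,2^{p+1}}$. ∎

*Proof of Theorem 3.* A circuit has at most $d+1$ nonzero entries. By Cramer's rule, each is bounded in absolute value by a minor of the matrix whose columns are the elements of $\mathcal D$.

For $\mathcal S_d$, this matrix is totally unimodular, so $M=|\mathcal D|=d^2+d+1$. For $\mathcal C_{d,m}$, we get $M\le\max\{(2m+1)^d,(d+1)!\,m^d\}$. In both cases $M\le B^{2d}$, so $E_{1,M^{10}}\le20E_{d,B}$.

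Let $H=\{i:\varepsilon_i>1/\alpha\}$. For the upper bound, reveal the summands in $H$ individually and use $D_\alpha(P_i\|Q_i)\le\varepsilon_i$ for them. Apply (5) to the sum of the others. With (4) and Lemma 3, this gives

$$\Psi_\alpha(\mathcal A,\varepsilon)\le\sum_{i\in H}\varepsilon_i+220\,\alpha E_{d,B}\big(\varepsilon^{(\alpha)}\big).$$

For the lower bound, every entry $u$ of $\varepsilon^{(\alpha)}$ satisfies $\bar\alpha\operatorname{artanh}u\le\frac43\bar\alpha u\le\frac43$. Thus (5) and Lemma 3 give

$$\Psi_\alpha(\mathcal A,\varepsilon)\ge\Psi_\alpha\big(\mathcal A,\varepsilon^{(\alpha)}\big)\ge c'\alpha E_{d,B}\big(\varepsilon^{(\alpha)}\big)$$

with a universal $c'>0$.

Next, use (10) with one pair $a\ne b$ and $t_i=1/\alpha$ for $i\in H$, and with $t_i=0$ elsewhere. For $i\in H$ and $0\le t\le1/\alpha$, both arguments in (11) lie in $[0,2]$. Therefore

$$F_i(1/\alpha)\ge\frac{\theta_i-1/(2\alpha)}{\cosh^2 2}\ge\frac{\varepsilon_i}{2\cosh^22}.$$

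Averaging the two lower bounds proves the theorem. ∎

### B. The Leading Constant for Multinomial Sums

In terms of the single norm $\rho$, the leading constant is the number of degrees of freedom.

**Theorem 4.** *For $d\ge1$, $\alpha\in(0,\infty)$ and $\varepsilon_1<1$,*

$$\Psi_\alpha(\mathcal S_d,\varepsilon)\le\frac{\alpha\rho^2}{2(1-\varepsilon_1)^2}\,\big(d+40\log_2(d+1)+7\big). \tag{14}$$

*For fixed $d$ and $\alpha$, the limit superior of $\Psi_\alpha(\mathcal S_d,\varepsilon)/(\frac\alpha2\rho^2)$, as $\varepsilon_1\to0$ and $\varepsilon_1/\rho\to0$, equals $d$.*

*Proof.* We first show that $\Gamma\le d\rho^2$. Fix $\phi$, and let $0=u_0<u_1<\cdots$ list the set $\mathcal T_\phi\cup\{s_0,\dots,s_d\}$, with $s_k$ as in (13). For any $t_i\in\mathcal T_\phi\cup\{0\}$, let $n_j=\#\{i:t_i\ge u_j\}$. Then

$$\sum_i(2\varepsilon_it_i-t_i^2)\le\sum_{j\ge1}(u_j-u_{j-1})\big(2\rho\sqrt{n_j}-(u_j+u_{j-1})n_j\big)\le\rho^2\sum_{j\ge1}\frac{u_j-u_{j-1}}{u_j+u_{j-1}} .$$

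Consider the terms with $u_j\in(s_{k-1},s_k]$, and let $v$ be the smallest such $u_j$. By (13), $s_k-v\le s_{k-1}<v$. So these terms add up to at most

$$\frac{v-s_{k-1}}{v+s_{k-1}}+\frac{s_k-v}{2v}\le\frac{v}{v+s_{k-1}}\le1 .$$

Thus $\Gamma\le d\rho^2$. Since $M\le(d+1)^2$, (4) gives $E_{1,M^{10}}\le(40\log_2(d+1)+2)\rho^2$, and (14) follows from (5). The limit in Theorem 2 shows that the limit superior is at most $d$.

For equality, let $k\ge2$ be an integer, and let $\varepsilon$ consist of $d$ blocks, where block $j$ has $k^{2j}$ entries equal to $k^{-j}$. Taking $\phi_j=k^{-j}$ gives $\Gamma=\sum\varepsilon_i^2=d$. Within a block, $(\varepsilon_1+\dots+\varepsilon_l)/\sqrt l$ is a convex function of $\sqrt l$, so $\rho$ is attained at the end of a block. It follows that $1\le\rho\le k/(k-1)$. Now let $k\to\infty$ and apply Theorem 2. ∎

**Remark 4.** We do not know whether the factor in parentheses in (14) can be replaced by $d$ for every $d$, $\alpha$ and $\varepsilon$.

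### C. Example: Perturbations at the Threshold

Let $\varepsilon_i=1/(2\sqrt i)$ and $0<\alpha\le2$. The first line of (2) is of order $\log(n+1)$ on every alphabet.

A window of integer ratio $B\ge2$ contributes at most $\frac14(1+2\log B)$ to $E_{d,B}$. On the other hand, $d$ adjacent windows cover all indices $i<B^{2d}$. Hence $E_{d,B}\asymp\min\{\log(n+1),d\log B\}$, and Theorem 3 gives the following values.

| Summands | Order of $\Psi_\alpha/\alpha$ |
|---|---|
| Bernoulli | $1$ |
| Integers in $\{0,\dots,m\}$ | $\min\{\log(n+1),\ \log(2m)\}$ |
| Multinomial, $d+1$ categories | $\min\{\log(n+1),\ d\}$ |
| Vectors in $\{0,1\}^d$ | $\min\{\log(n+1),\ d\log(2d)\}$ |

The last two rows have the same dimension. The factor $\log(2d)$ between their saturation levels comes from the coin-weighing construction in Lemma 3.

## Appendix: A Proof of Proposition 1

The idea is that, once each vector $v$ occurs often enough, $h$ is a linear function of the sum up to a small remainder. Assume $\rho>0$, and put

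$$N=M^{19}\delta^{-2}(1+\lambda^2\rho^2),$$

so that $K=MN$.

*Step 1: Removing small classes.* For $v\in\mathcal D$, let $I(v)=\{i:x_i=v\}$ and $N_v=|I(v)|$. Let $\mathcal L=\{v:N_v\ge N\}$, and let $I_0$ be the union of the remaining classes. Then $|I_0|\le K$.

For $v\in\mathcal L$, put

$$\bar\sigma_v=\frac1{N_v}\sum_{i\in I(v)}\sigma_i,\qquad a_v=\sum_{i\in I(v)}\varepsilon_i\le\rho\sqrt{N_v},$$

and let $S=\sum_{v\in\mathcal L}N_v\bar\sigma_vv$. Condition on $S$ and on all $\sigma_i$ with $i\in I_0$; together these determine $\sum\sigma_ix_i$. Jensen's inequality, independence, and symmetry within each class give

$$\mathbb E\,e^{\lambda h}\le\mathbb E\,e^{\lambda h'}\prod_{i\in I_0}\cosh(\lambda\varepsilon_i),\qquad h'=\mathbb E\Big[\sum_{v\in\mathcal L}a_v\bar\sigma_v\ \Big|\ S\Big].$$

It remains to prove that $\log\mathbb E\,e^{\lambda h'}\le\frac{\lambda^2}2(\Gamma+\delta\rho^2)$. All sums over $v$ below run over $\mathcal L$.

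*Step 2: The linear part.* Choose $\phi$ to minimize $\sum_vN_v(a_v/N_v-\langle\phi,v\rangle)^2$. Put

$$c_v=a_v-N_v\langle\phi,v\rangle,\qquad G=\sum_vN_v\langle\phi,v\rangle^2 .$$

The normal equations read $\sum_vc_vv=0$. They imply

$$G=\sum_v\big(2a_v\langle\phi,v\rangle-N_v\langle\phi,v\rangle^2\big)\le\Gamma,\qquad G+\sum_v\frac{c_v^2}{N_v}=\sum_v\frac{a_v^2}{N_v}\le M\rho^2. \tag{15}$$

Moreover,

$$h'=\langle\phi,S\rangle+\mathbb E\Big[\sum_vc_v\bar\sigma_v\ \Big|\ S\Big],\qquad \log\mathbb E\,e^{\xi\langle\phi,S\rangle}\le\frac{\xi^2G}2\quad(\xi\in\mathbb R). \tag{16}$$

*Step 3: One circuit.* Let $z$ be a circuit supported in $\mathcal L$. Put

$$\ell=\sum_vz_v\bar\sigma_v,\qquad N_z=\min_{v:\,z_v\ne0}N_v,\qquad u=\max_{v:\,z_v\ne0}|\bar\sigma_v| .$$

Note that $N_z\ge8M$. We construct a random variable $R_z$ such that

$$\mathbb E[R_z\mid S]=\mathbb E[\ell\mid S],\qquad |R_z|\le6M^2\Big(u^2+\frac1{N_z}\Big). \tag{17}$$

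The construction uses the Metropolis move along $z$, as in conditional sampling [19].

Let $k_v$ be the number of positive signs in $I(v)$. The vector $k$ has law $\mu(k)=\prod_v2^{-N_v}\binom{N_v}{k_v}$, extended by zero to $\mathbb Z^{\mathcal L}$. Define

$$\psi(k)=\min\Big\{1,\frac{\mu(k+z)}{\mu(k)}\Big\}-\min\Big\{1,\frac{\mu(k-z)}{\mu(k)}\Big\},\qquad R_z=\ell+\frac\psi2 .$$

Then $\mu(k)\psi(k)=g(k)-g(k-z)$, where $g(k)=\min\{\mu(k),\mu(k+z)\}$. The right side vanishes wherever $\mu(k)=0$. Each level set of $S$ is invariant under $k\mapsto k+z$, so summing over it gives $\mathbb E[\psi\mid S]=0$. This is the first part of (17).

If $u>\frac12$, then $|R_z|\le M+\frac12\le8Mu^2$, which implies the second part.

Suppose that $u\le\frac12$. Then $k\pm z$ lie in the support of $\mu$, and each is reached from $k$ in at most $M$ unit steps. A step between $j$ and $j+1$ in coordinate $v$ satisfies

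$$\log\frac{\binom{N_v}{j+1}}{\binom{N_v}{j}}=-2\operatorname{artanh}w,\qquad w=\frac{2j+1-N_v}{N_v+1}.$$

For the steps in question,

$$|w-\bar\sigma_v|=\frac{|2(j-k_v)+1-\bar\sigma_v|}{N_v+1}\le\frac{2M}{N_z}\le\frac14 .$$

Thus $|w|\le\frac34$, and $|\operatorname{artanh}w-w|\le w^2\le2u^2+M/N_z$. Adding the steps gives

$$\Big|\log\frac{\mu(k\pm z)}{\mu(k)}\pm2\ell\Big|\le2M\Big(2u^2+\frac{3M}{N_z}\Big).$$

The function $f(y)=\min\{1,e^y\}$ is 1-Lipschitz, and $|f(-y)-f(y)+y|\le y^2/2$. Taking $y=2\ell$, we obtain

$$|R_z|\le\ell^2+2M\Big(2u^2+\frac{3M}{N_z}\Big).$$

Since $|\ell|\le Mu$ and $M\ge3$, this proves (17).

*Step 4: The remainder.* We use the conformal decomposition theorem [20]. It states that every vector in a subspace of $\mathbb R^L$ is a sum of at most $L$ minimal-support vectors of that subspace, whose nonzero entries have the same signs as the corresponding entries of the given vector. Hence

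$$c=\sum_z\beta_zz,$$

a sum over at most $M$ circuits supported in $\mathcal L$, with $\beta_z>0$ and no cancellation in any coordinate. In particular $\beta_z\le|c_v|$ whenever $z_v\ne0$. By (15), $\beta_z\le\rho\sqrt{MN_z}$.

Put $R=\sum_z\beta_zR_z$ and $T=1+\sum_vN_v\bar\sigma_v^2$. By (16) and (17),

$$h'=\mathbb E\big[\langle\phi,S\rangle+R\mid S\big],\qquad \mathbb E R=0,\qquad |R|\le\frac{6M^{7/2}\rho}{\sqrt N}\,T .$$

For an independent standard normal variable $\zeta$,

$$\mathbb E\,e^{N_v\bar\sigma_v^2/4}=\mathbb E\,e^{\zeta\bar\sigma_v\sqrt{N_v/2}}\le\mathbb E\,e^{\zeta^2/4}=\sqrt2 .$$

Independence and Jensen's inequality then give $\mathbb E\,e^{T/(4M)}\le(e^{1/4}2^{M/2})^{1/M}\le2$. Put

$$\gamma=\frac{\delta\rho}{3M\sqrt{1+\lambda^2\rho^2}} .$$

Since $M^4\ge72$, we have $24M^{9/2}\rho/\sqrt N\le\gamma$, so $\mathbb E\,e^{|R|/\gamma}\le2$. Expanding the exponential and using $\mathbb E R=0$ gives

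$$\mathbb E\,e^{\xi R}\le1+\xi^2\gamma^2\qquad(|\xi|\gamma\le1). \tag{18}$$

*Step 5: Conclusion.* Take the conjugate exponents $p=1+\delta/(2M)$ and $q=1+2M/\delta\le3M/\delta$. Then $q|\lambda|\gamma\le1$. Jensen's and Hölder's inequalities, with (16) and (18), give

$$\log\mathbb E\,e^{\lambda h'}\le\frac{p\lambda^2G}2+q\lambda^2\gamma^2 .$$

By (15), $pG\le\Gamma+\delta\rho^2/2$. Also $q\gamma^2\le\delta\rho^2/(3M)\le\delta\rho^2/4$. The right side is therefore at most $\frac{\lambda^2}2(\Gamma+\delta\rho^2)$, as required. ∎
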